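\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{fullpage}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}

\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\eps}{\varepsilon}
\newcommand{\NL}{\mathcal{N}_L}
\DeclareMathOperator{\arsinh}{arsinh}
\DeclareMathOperator{\artanh}{artanh}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}

\begin{document}

\title{\textbf{Sharp limits on recovering the time since the last spike from the potential density of a leaky integrate-and-fire neuron}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The noisy leaky integrate-and-fire neuron with constant input can be described by a density of potentials or by a density of ages, the age being the time since the last spike. Dumont, Henry and Tarniceriu recovered the ages from the potentials for all ages smaller than the length $t$ of the record. We determine how much further one can go. Suppose that the initial densities are compatible, that the initial density of ages is at most $L$, and that the potential densities are known up to $\eps$ in Hellinger distance. For fixed $t\ge0$ and $\delta>0$, the worst-case uncertainty on the proportion of ages in $[t,t+\delta]$ is asymptotic, as $\eps\to0$, to
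\[
\frac{\pi^2L}{4}\,\frac{P(t+\delta)}{P(\delta)}\,\frac{\sinh\delta}{\log(1/\eps)},
\]
where $P$ is the survivor function. We also find its order of magnitude uniformly in $t\ge0$ and $\delta\ge1$. In the worst case, the record sees back $\log\log(1/\eps)+O(1)$ membrane time constants before its start, and no further. With $N$ in place of $1/\eps$, the same formula gives the asymptotic minimax error for $N$ independent recorded neurons.
\end{abstract}

\section{Introduction}

There are two common ways to put randomness into a model of a spiking neuron \cite{GK}. One adds a white noise to the membrane potential and keeps a sharp threshold. This gives the noisy leaky integrate-and-fire (NLIF) model and a Fokker-Planck (FP) equation for the density of potentials \cite{CCP}. The other lets the cell fire at a rate that depends on its age, that is, on the time since its last spike. This gives the escape rate model and an age-structured (AS) system \cite{PPS}.

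Approximate passages from the first description to the second are given in \cite{PG,Sch}. Exact ones were found by Dumont, Henry and Tarniceriu. In \cite{DHT1} they mapped the density of ages to the density of potentials by an integral transform. In \cite{DHT2} they went in the other direction: the potential densities on the time interval $[0,t]$ give the density at time $t$ of every age $a<t$. For the ages $a>t$ their theorem gives the total mass only, as they point out in \cite[Remark 2]{DHT2}. Their later work \cite{DHT3} treats time-dependent input by means of a joint density of ages and potentials, and there the initial ages are part of the data.

We ask how far the inverse transform of \cite{DHT2} can be pushed past $a=t$. This is the question of what a record of potentials says about spikes that took place before it began. The law of the potential of a silent neuron relaxes exponentially fast, so one might expect that data of precision $\eps$ reach back a time of order $\log(1/\eps)$. In the worst case the true reach is exponentially shorter. For constant input, compatible initial data and bounded initial densities of ages, we prove that the error at a depth $\delta\ge1$ before the start of the record is of order $\min\{1,e^\delta/\log(1/\eps)\}$. For each fixed $\delta>0$, and with $\eps$ measured in Hellinger distance, we find the exact asymptotic constant. Past the depth $\log\log(1/\eps)$ the loss becomes complete: any two densities of ages located well beyond it can be made indistinguishable by a small change.

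Related inverse problems are known to be badly conditioned. The closest work that we know is that of Belomestny and Schoenmakers \cite{BS}. They estimate the law of an independent time at which a Brownian motion or a L\'evy process is observed, and obtain logarithmic rates under finite smoothness, optimal up to logarithmic factors. Their method uses scaling or independent increments, and the NLIF potential has neither. Stability for sources in the heat equation is studied in \cite{CLY,LPYZ}, and for the Hausdorff moment problem in \cite{Tal}. The use of M\"untz's theorem to decide what a diffusion retains of its past appears in population genetics \cite{MFP}. To our knowledge, no stability estimate for the ages $a>t$ was available for the neuronal transform, and both the exact constant and the horizon $\log\log(1/\eps)$ are new.

Our tools come from approximation theory. Blaschke products are used as in Newman's M\"untz-Jackson theorem \cite{New74}. The upper bound uses the semicircular contour of Newman's Tauberian argument \cite{New80} with the classical extremal kernel for a step function \cite{Vaa}; the resulting factor $\pi/2$ is that of the sharp Ingham theorem \cite{DV}. The zeros are chosen according to a constrained equilibrium problem of the kind introduced by Rakhmanov \cite{Rak}, which we solve by a superposition of simpler measures in the manner of \cite{KR}. The passage from a Hellinger modulus to a minimax risk follows the idea of \cite{DL}.

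Section \ref{s:models} recalls the two models and states the problem. Section \ref{s:CK} studies the forward Chapman-Kolmogorov equation on an inter-spike interval and turns the transform into a sequence of moments. The main results and their proofs are in Section \ref{s:main}, and the last section discusses what remains open.

\section{The two descriptions of the neuron}\label{s:models}

The input $\mu\in\mathbb R$, the noise intensity $\sigma>0$ and the reset value $v_r<1$ are fixed throughout. Time is measured in units of the membrane time constant.

\subsection{Diffusive noise. The density of potentials}

The potential follows $\mathrm{d}V=(\mu-V)\dd t+\sigma\dd W$ and jumps to $v_r$ when it reaches $1$. Its density $p(t,v)$ solves
\begin{equation}\label{FP}
\partial_tp+\partial_v[(\mu-v)p]-\frac{\sigma^2}{2}\partial_v^2p=r(t)\,\delta_{v_r},\qquad p(t,1)=0,\qquad r(t)=-\frac{\sigma^2}{2}\partial_vp(t,1),
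\end{equation}
with no flux at $-\infty$ and $p(0,\cdot)=p_0$. By the solution of (\ref{FP}) we always mean the law of this Markov process. We compare densities in the Hellinger distance
\[
H(p,\tilde p)=\|\sqrt p-\sqrt{\tilde p}\|_{L^2},\qquad H^2\le\|p-\tilde p\|_{L^1}\le2H .
\]
A Markov evolution does not increase $H$. Hence $H(p_0,\tilde p_0)\le\eps$ holds if and only if the two solutions stay within $\eps$ of each other at all times.

Let $\varphi(a,v)$ be the density at time $a$ of the potential started at $v_r$ and absorbed at the threshold. The survivor function is $P(a)=\int\varphi(a,v)\dd v$. Let $\psi(a,v)$ be the probability that a neuron started at $v$ stays silent for a time $a$.

\subsection{Escape noise. The density of ages}

With the escape rate $S=-P'/P$, the density of ages solves
\begin{equation}\label{AS}
\partial_tn+\partial_an+S(a)n=0,\qquad n(t,0)=\int_0^\infty S(a)n(t,a)\dd a,\qquad n(0,\cdot)=n_0 .
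\end{equation}
The initial data are called \emph{compatible} if $p_0=Kn_0$, where
\[
Kh(v)=\int_0^\infty\frac{\varphi(a,v)}{P(a)}\,h(a)\dd a .
\]
We always assume this. Then $p(t,\cdot)=Kn(t,\cdot)$ for all $t$ \cite{DHT1}, and Theorem 2 of \cite{DHT2}, in integrated form, reads
\begin{equation}\label{DHT}
\int_a^\infty n(t,a')\dd a'=\int_{-\infty}^1\psi(a,v)\,p(t-a,v)\dd v,\qquad0\le a\le t .
\end{equation}
Since $0\le\psi\le1$, an error $\eps$ on $p$ causes an error of at most $\eps$ on the distribution function of the ages up to $t$.

To continue this distribution function up to the age $t+\delta$, one needs
\begin{equation}\label{Theta}
\Theta(n_0)=\int_t^{t+\delta}n(t,a)\dd a=\int_0^\delta\frac{P(t+a)}{P(a)}\,n_0(a)\dd a .
\end{equation}
The second expression comes from integrating (\ref{AS}) along characteristics. Some bound on $n_0$ is necessary, because two narrow peaks on either side of $\delta$ have almost the same image under $K$. We fix $L>0$, let $\NL$ be the set of probability densities on $(0,\infty)$ bounded by $L$, and study
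\[
\Delta(t,\delta,\eps)=\sup\big\{|\Theta(n_0)-\Theta(\tilde n_0)|:\ n_0,\tilde n_0\in\NL,\ H(Kn_0,K\tilde n_0)\le\eps\big\}.
\]
No reconstruction from data of precision $\eps$, linear or not, can guarantee an error below $\Delta/2$.

Below, $c$ and $C$ are positive constants that may change from line to line. They depend on $\mu,\sigma,v_r,L$ and on auxiliary quantities declared fixed. We write $\ell=\log(1/\eps)$.

\section{The forward Chapman-Kolmogorov equation}\label{s:CK}

\subsection{Decay rates on an inter-spike interval}

From now on we use the variable $x=(v-\mu)/\sigma$, which does not affect $H$, and keep the same names for the densities. The reset and the threshold become $x_r<x_T$. The generator $\frac12\partial_x^2-x\partial_x$, with a Dirichlet condition at $x_T$, is self-adjoint in $L^2((-\infty,x_T),w)$, where $w=\pi^{-1/2}e^{-x^2}$. Let $e_k$ be its orthonormal eigenfunctions, with eigenvalues $-\lambda_k$, $0<\lambda_0<\lambda_1<\cdots$. Then
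\begin{equation}\label{expansion}
\varphi(a,x)=w(x)\sum_{k\ge0}e^{-\lambda_ka}e_k(x_r)e_k(x).
\end{equation}
The function $y_k=e_k\sqrt w$ has unit norm in $L^2(\mathrm dx)$ and solves
\begin{equation}\label{osc}
-y''+x^2y=Ey
\end{equation}
with $E=E_k=2\lambda_k+1$. We use the standard oscillation theory for this equation \cite{Wei}. The function $y_k$ has $k$ zeros in $(-\infty,x_T)$. The number of $E_k$ below $E$ is the number of zeros in $(-\infty,x_T)$ of the solution of (\ref{osc}) that is square integrable at $-\infty$.

Put $\gamma_k=\lambda_k-\lambda_0$. The numbers $\gamma_k$ with $k\ge1$ will be called the \emph{rates}.

\begin{lemma}\label{l:spec}
(i) $\gamma_{k+1}-\gamma_k\ge1$ for all $k\ge0$.

(ii) The number of rates in $[0,M]$ is $M/2+O(\sqrt M)$.

(iii) $e_k(x_r)^2\le C(1+k)$. There is $c_0>0$ such that $|e_k(x_r)|\ge c_0/k$ for all but $O(\sqrt M)$ of the rates $\gamma_k\le M$.
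\end{lemma}

A rate with $|e_k(x_r)|\ge c_0/k$ will be called \emph{visible}.

\begin{proof}
(i) The derivative $e_{k+1}'$ lies in $L^2(w)$ and solves the eigenvalue equation with $\lambda_{k+1}-1$ in place of $\lambda_{k+1}$. Rolle's theorem gives $k+1$ zeros of it in $(-\infty,x_T)$. If $x'$ is the largest of these, then $e'_{k+1}$ is a Dirichlet eigenfunction on $(-\infty,x')$ with at least $k$ interior zeros. Dirichlet eigenvalues increase when the domain shrinks, so $\lambda_{k+1}-1\ge\lambda_k$.

(ii) If $x_T=0$, the eigenfunctions are the odd Hermite polynomials and $\lambda_k=2k+1$. By Sturm's comparison theorem, a solution of (\ref{osc}) has $O(\sqrt E)$ zeros between $0$ and $x_T$. The general case follows by counting zeros.

(iii) The upper bound follows from $y_k^2\le2\|y_k\|_2\|y_k'\|_2\le2\sqrt{E_k}$ and (ii). For the lower bound let $k$ be large and drop the index. The function $\mathcal E=y'^2+(E-x^2)y^2$ is integrable and satisfies $\mathcal E'=-2xy^2$. With $x_0=\min\{-1,x_r\}$, this gives $\mathcal E(x_0)\ge2\int_{-\infty}^{x_0}y^2$. On $[x_0,x_T]$ we have $y^2\le\mathcal E$ and $|\mathcal E'|\le C\mathcal E$, so $\mathcal E\le C\mathcal E(x_T)$ there. Therefore $1=\int y^2\le Cy'(x_T)^2$.

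With $d=x_T-x_r$, variation of constants on $[x_r,x_T]$ gives
\[
y(x_r)=-y'(x_T)\,E^{-1/2}\big(\sin(d\sqrt E)+O(E^{-1/2})\big).
\]
So $|y(x_r)|\ge c/E$ unless $|\sin(d\sqrt E)|\le CE^{-1/2}$. In that case $|E-(j\pi/d)^2|\le C$ for an integer $j=O(\sqrt E)$. By (i), each $j$ accounts for a bounded number of eigenvalues.
\end{proof}

Let $Q(a)=e^{\lambda_0a}P(a)$. By (\ref{expansion}) and Lemma \ref{l:spec}, $Q$ tends to a limit $Q_\infty>0$, and for every $\eta>0$
\begin{equation}\label{Q}
|Q-Q_\infty|+|Q'|+|Q''|\le C_\eta e^{-a},\qquad\|\varphi(a,\cdot)/w\|_{L^2(w)}\le C_\eta e^{-\lambda_0a}\qquad(a\ge\eta).
\end{equation}
The function $P$ is positive, continuous and nonincreasing on $[0,\infty)$. Hence $c\le Q\le C$ and $Q'\in L^1(0,\infty)$.

\subsection{The transform as a sequence of moments}

To a function $h$ of the age we associate $m=h/Q$ and the Laplace transform $\hat m(z)=\int_0^\infty e^{-za}m(a)\dd a$. By (\ref{expansion}) and (\ref{Theta}),
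\begin{equation}\label{moments}
\int e_k\,Kh\dd x=e_k(x_r)\,\hat m(\gamma_k),\qquad\Theta(h)=e^{-\lambda_0t}\int_0^\delta Q(t+a)\,m(a)\dd a .
\end{equation}
We use the first identity for integrable $h$ that are bounded or vanish near $0$. Fubini's theorem applies by Lemma \ref{l:mom}(i) in the first case and by (\ref{Q}) in the second. Note also that $|\Theta(h)|\le CP(t)\|h\|_1$.

The steady states are $n_\infty=r_\infty P$, with $1/r_\infty=\int P$, and
\[
p_\infty=Kn_\infty=2r_\infty e^{-x^2}\int_{\max\{x,x_r\}}^{x_T}e^{y^2}\dd y\ \ge\ c\,w(x)\min\{1,x_T-x\};
\]
see \cite{DHT1}. We write $\|f\|_*^2=\int f^2/p_\infty$.

\begin{lemma}\label{l:mom}
(i) Let $s_k^2=\sup_{n_0\in\NL}\int e_k^2\,Kn_0$. For every $\kappa>0$, $s_k^2\le C_\kappa e^{\kappa\lambda_k}$.

(ii) If $h$ is real, integrable and zero near $a=0$, then $\|Kh\|_*^2\le C\sum_{k\ge0}(1+k)^2\,\hat m(\gamma_k)^2$.
\end{lemma}

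\begin{proof}
(i) The absorbed semigroup $T_s$ is dominated by the Ornstein-Uhlenbeck semigroup on the line. By Nelson's theorem \cite{Nel}, it is therefore a contraction from $L^2(w)$ to $L^q(w)$ for $q=1+e^{2s}$. Taking $s=\kappa/2$ gives $\|e_k^2\|_{L^{q/2}(w)}\le e^{\kappa\lambda_k}$, with $q/2>1$. Let $q'$ be the exponent conjugate to $q/2$. Since $\varphi(a+s,\cdot)/w=T_s(\varphi(a,\cdot)/w)$, Nelson's theorem and (\ref{Q}) give $\|\varphi(a,\cdot)/w\|_{L^{q'}(w)}\le C_\kappa P(a)$ for $a$ larger than some $a_\kappa$. By H\"older's inequality, these ages contribute at most $C_\kappa e^{\kappa\lambda_k}$.

Comparison with the Gaussian transition density gives $\varphi(a,x)\le e^{x_r^2}(1-e^{-2a})^{-1/2}w(x)$. As $n_0\le L$, the ages $a\le a_\kappa$ contribute at most $C_\kappa$.

(ii) By (\ref{Q}), $U=Kh/w$ lies in $L^2(w)$. Its coefficients are $U_k=e_k(x_r)\hat m(\gamma_k)$, and they decay exponentially. So $U(x_T)=0$ and $\int(U^2+U'^2)w=\sum(1+2\lambda_k)U_k^2$. Using $U(x)^2\le(x_T-x)\int_x^{x_T}U'^2$ near the threshold, we get
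\[
\|Kh\|_*^2\le C\int\frac{U^2w}{\min\{1,x_T-x\}}\le C\int(U^2+U'^2)\,w .
\]
Lemma \ref{l:spec} concludes the proof.
\end{proof}

The next lemma turns a signed function with a small image into a pair of admissible densities.

\begin{lemma}\label{l:pair}
Fix $L'<L$. Let $h$ be real, with $\|h\|_\infty\le L'$, $\|h\|_1\le1$ and $\beta=\|Kh\|_*\le c$. Then, for all $t$ and $\delta$,
\[
\Delta(t,\delta,C\beta)\ge|\Theta(h)|-C\beta P(t).
\]
\end{lemma}

\begin{proof}
Let $\kappa=\min\{1/4,(L-L')/(3r_\infty)\}$ and assume $\beta\le\kappa$. We have $|\int h|=|\int Kh|\le\beta$. The function $g=h-(\int h)n_\infty$ has integral zero, and
\begin{equation}\label{center}
\|Kg\|_*^2=\|Kh\|_*^2-\Big(\int h\Big)^2\le\|Kh\|_*^2 .
\end{equation}
Its positive and negative parts $g_\pm$ have the same mass, at most $5/8$. Put $n_0=g_++\kappa n_\infty+f$ and $\tilde n_0=g_-+\kappa n_\infty+f$, where $0\le f\le(L-L')/3$ brings the mass to $1$. Both densities belong to $\NL$. Since $Kn_0\ge\kappa p_\infty$, we have $H(Kn_0,K\tilde n_0)^2\le\beta^2/\kappa$. Finally $|\Theta(g)-\Theta(h)|\le C\beta P(t)$.
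\end{proof}

\subsection{Filters built on the decay rates}

For a finite set $\Gamma$ of rates, define
\[
B_\Gamma(z)=\prod_{\gamma\in\Gamma}\frac{\gamma-z}{\gamma+z},\qquad\tau_\Gamma(\omega)=\sum_{\gamma\in\Gamma}\frac{2\gamma}{\gamma^2+\omega^2}.
\]
On the imaginary axis $B_\Gamma(i\omega)=e^{-i\vartheta(\omega)}$, with $\vartheta'=\tau_\Gamma$. Multiplication by $B_\Gamma$ is thus a filter that erases the moments indexed by $\Gamma$ and delays the frequency $\omega$ by $\tau_\Gamma(\omega)$. Both of our bounds come from comparing this delay with $\delta$.

For $\re z\ge0$, a direct computation gives
\begin{equation}\label{modB}
-\log|B_\Gamma(z)|=\sum_{\gamma\in\Gamma}\artanh\frac{2\gamma\re z}{\gamma^2+|z|^2}\ \ge\ \tau_\Gamma(|z|)\re z .
\end{equation}
Since $\gamma_k\ge k$, we have, uniformly in $\Gamma$,
\begin{equation}\label{dtau}
|\tau_\Gamma'(\omega)|\le4|\omega|\sum_{k\ge1}(k^2+\omega^2)^{-3/2}\le\frac C{1+|\omega|}.
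\end{equation}
Suppose that $\Gamma$ consists of all the rates up to $M$, or of all the visible ones. Its counting function is then $y/2+O(\sqrt y)$ for $y\in[0,M]$, and summation by parts gives
\begin{equation}\label{taufull}
\tau_\Gamma(\Omega)=\tfrac12\log\big(1+M^2/\Omega^2\big)+O(\Omega^{-1/2}),\qquad M,\Omega\ge1 .
\end{equation}

These two sets suffice for orders of magnitude. For the exact constant we also need a thinned selection of the rates above $M$. Let
\[
\rho(s)=\frac1\pi\arcsin\min\{1,1/s\},\qquad G(x,s)=\log\frac{x+s}{|x-s|}.
\]
For $D\ge1$, a family of sets of rates $\Gamma=\Gamma_M\subset[1,(D+1)M]$ is called \emph{$D$-adapted} if $M^{-1}\sum_{\gamma\in\Gamma}\delta_{\gamma/M}$ converges weakly to $\rho(s)\mathbf 1_{[0,D]}(s)\dd s$ as $M\to\infty$.

Such families exist. Keep $\gamma_k$ when $2k\le DM$ and the integer part of $M\int_0^{2k/M}\rho$ is larger than it is for $k-1$. Since $\rho\le1/2$, this integer part increases by at most one at each step. Since $\gamma_k/k\to2$, the family is $D$-adapted. Every $k\le M/2$ is kept. By Lemma \ref{l:spec}, changing $o(M)$ elements gives a $D$-adapted family that contains all the rates up to $M$, or one that contains only visible rates. The visible rates up to $M$ form a $1$-adapted family.

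\begin{lemma}\label{l:pot}
(i) For $\alpha>0$, $\int_0^\infty\frac{2s}{s^2+\alpha^2}\rho(s)\dd s=\arsinh(1/\alpha)$.

(ii) As $D\to\infty$, the functions $V_D(x)=\int_0^DG(x,s)\rho(s)\dd s$ increase, uniformly on bounded subsets of $(0,\infty)$, to a limit that is at most $\pi/2$ and equals $\pi/2$ for $x\ge1$.

(iii) Let $\Gamma$ be $D$-adapted and fix $D'$. Uniformly over the rates $\gamma\le D'M$,
\[
\sum_{\gamma'\in\Gamma\setminus\{\gamma\}}G(\gamma,\gamma')=MV_D(\gamma/M)+o(M).
\]
In particular, $|B_\Gamma'(\gamma)|\ge e^{-\pi M/2-o(M)}$ for all $\gamma\in\Gamma$.
\end{lemma}

\begin{proof}
We have $\rho=\int_0^1\rho_y\dd y$, where $\rho_y(s)=\mathbf 1_{s>y}/(\pi\sqrt{s^2-y^2})$. The substitution $u^2=s^2-y^2$ gives
\[
\int\frac{2s}{s^2-z^2}\,\rho_y(s)\dd s=(y^2-z^2)^{-1/2},\qquad\im z>0 .
\]
Taking $z=i\alpha$ and integrating in $y$ proves (i).

Next integrate this identity from $0$ to $z$, take real parts, and let $z$ descend vertically to $x>0$. By monotone convergence, $\int G(x,s)\rho_y(s)\dd s=\arcsin\min\{1,x/y\}$. Integration in $y$ gives the limit in (ii). The convergence is uniform on bounded sets because $G(x,s)\rho(s)\le Cx/s^2$ for $s\ge2x$.

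For (iii), let $G_\kappa(x,s)=\log\big(\max\{x+s,\kappa\}/\max\{|x-s|,\kappa\}\big)$. This kernel is continuous, so $M^{-1}\sum_{\gamma'}G_\kappa(x,\gamma'/M)\to\int_0^DG_\kappa(x,s)\rho(s)\dd s$ uniformly for $x\in[0,D']$, also when one term is omitted. Moreover $0\le G-G_\kappa\le\log_+(\kappa/|x-s|)$. Replacing $G_\kappa$ by $G$ changes the integral by at most $\kappa$. By Lemma \ref{l:spec}(i), it changes the normalized sum at $x=\gamma/M$ by at most $\frac2M\sum_{1\le j\le\kappa M}\log(\kappa M/j)\le2\kappa$. As $G$ is homogeneous of degree zero and $\kappa$ is arbitrary, the formula follows. The last assertion follows from (ii) and $|B'_\Gamma(\gamma)|=(2\gamma)^{-1}\exp(-\sum_{\gamma'\ne\gamma}G(\gamma,\gamma'))$.
\end{proof}

\section{Limits of the link between the FP and AS systems}\label{s:main}

We can now state the main result.

\begin{theorem}\label{t:main}
Fix $\mu\in\mathbb R$, $\sigma>0$, $v_r<1$ and $L>0$.

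(i) For every $t\ge0$ and $\delta>0$,
\begin{equation}\label{sharp}
\lim_{\eps\to0}\ \log(1/\eps)\,\Delta(t,\delta,\eps)=A(t,\delta):=\frac{\pi^2L}4\,\frac{P(t+\delta)}{P(\delta)}\,\sinh\delta .
\end{equation}

(ii) There are $c,C>0$ such that, for all $t\ge0$, $\delta\ge1$ and $0<\eps\le1/3$,
\begin{equation}\label{uniform}
c\,P(t)\min\Big\{1,\frac{e^\delta}{\log(1/\eps)}\Big\}\le\Delta(t,\delta,\eps)\le C\,P(t)\min\Big\{1,\frac{e^\delta}{\log(1/\eps)}\Big\}.
\end{equation}
\end{theorem}

\begin{remark}
At $t=0$ the limit is $\frac{\pi^2}4L\sinh\delta$. It does not depend on the input, the noise intensity or the reset value. Part (ii) remains true with the $L^1$ distance in place of $H$, since $H^2\le\|p-\tilde p\|_1\le2H$.
\end{remark}

\begin{remark}
The range $a\le t$ in (\ref{DHT}) is the largest one on which a formula with a bounded kernel exists. Indeed, fix $t$ and $\delta>0$. Suppose that $\iint f(s,v)p(s,v)\dd v\,\nu(\mathrm ds)$ is within $\eta$ of $\Theta(n_0)$ for all $n_0\in\NL$, where $\nu$ is a probability measure on $[0,\infty)$, $|f|\le\Lambda$ and $\Lambda\ge1$. Then $\Delta(t,\delta,\eps)\le2\eta+2\Lambda\eps$. Taking $\eps=\eta^2/\Lambda$ in (\ref{sharp}) gives
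\[
\Lambda\ge\exp\Big(\frac{A(t,\delta)-o(1)}{2\eta}\Big)\qquad\text{as }\eta\to0 .
\]
\end{remark}

The upper bounds are proved in Section \ref{s:upper} and the lower bounds in Section \ref{s:lower}.

\subsection{From potentials to ages. The upper bounds}\label{s:upper}

We prove the upper bounds for a larger quantity, which we shall need again. Define $\Delta^*$ as $\Delta$, but with the condition on $H$ replaced by
\begin{equation}\label{weak}
\Big|\int e_k\,(Kn_0-K\tilde n_0)\dd x\Big|\le2\eps s_k,\qquad1\le k\le\ell^2 .
\end{equation}
Writing $p-\tilde p=(\sqrt p-\sqrt{\tilde p})(\sqrt p+\sqrt{\tilde p})$ and using the Cauchy-Schwarz inequality, we see that $\Delta\le\Delta^*$.

Consider the odd function
\[
J(y)=\frac{\sin y}2\int_0^\infty e^{-x|y|}\tanh\frac{\pi x}2\dd x .
\]
Since $\int_0^\infty e^{-xy}|\sin y|\dd y=\coth(\pi x/2)/(1+x^2)$, we have $\|J\|_1=\pi/2$.

\begin{lemma}\label{l:taub}
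Let $m\in L^1(0,\infty)$, and let $\Gamma$ be a finite set of rates with $\sum_{\gamma\in\Gamma}|\hat m(\gamma)/B_\Gamma'(\gamma)|\le1$. Let $\Omega>0$ be at distance at least $1/2$ from $\Gamma$, and let $\eta>0$. Then, for $0\le s\le\tau_\Gamma(\Omega)-\eta$,
\[
\Big|\int_0^sm(a)\dd a-\int_0^\infty m(a)\,J(\Omega(s-a))\dd a\Big|\le\frac{C(1+\|m\|_1)}{\eta^2\Omega^2}.
\]
\end{lemma}

\begin{proof}
Let $\mathcal C_\Omega$ be the half circle $|z|=\Omega$, $\re z\ge0$, run from $-i\Omega$ to $i\Omega$. Put
\[
I(y)=\frac1{2\pi i}\int_{\mathcal C_1}e^{zy}\,\frac\pi2\coth\frac{\pi z}2\dd z .
\]
For $y<0$ we move the contour to the half lines $\pm i+[0,\infty)$, on which $\coth(\pi z/2)=\tanh(\pi\re z/2)$. This gives $I(y)=-J(y)$. The residue at $0$ gives $I(y)+I(-y)=1$. Hence $I(y)=\mathbf 1_{y>0}-J(y)$ for all $y\neq0$. By Fubini's theorem, the difference to be estimated equals
\begin{equation}\label{arc}
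\frac1{2\pi i}\int_{\mathcal C_\Omega}e^{zs}\,\hat m(z)\,\frac\pi{2\Omega}\coth\frac{\pi z}{2\Omega}\dd z .
\end{equation}
The function
\[
\frac{\hat m(z)}{B_\Gamma(z)}-\sum_{\gamma\in\Gamma}\frac{\hat m(\gamma)}{B_\Gamma'(\gamma)(z-\gamma)}
\]
is analytic and bounded in the right half plane, and continuous up to the imaginary axis. On that axis its modulus is at most $\|m\|_1+1$, so the same bound holds in the half plane. With (\ref{modB}), we get $|e^{zs}\hat m(z)|\le(\|m\|_1+3)e^{-\eta\re z}$ on $\mathcal C_\Omega$. The hyperbolic cotangent vanishes at both ends of the arc, so its modulus on the arc is at most $C\re z/\Omega$. Also, $\re z$ is comparable to the arc length from the nearer end. Thus (\ref{arc}) is bounded by $C(1+\|m\|_1)\Omega^{-2}\int_0^\infty xe^{-c\eta x}\dd x$.
\end{proof}

\begin{proof}[Proof of the upper bounds in Theorem \ref{t:main}, for $\Delta^*$]
Let $n_0,\tilde n_0\in\NL$ satisfy (\ref{weak}). Put $h=n_0-\tilde n_0$ and $m=h/Q$, so that $|m|\le L/Q$ and $\|m\|_1\le C$. All estimates below are uniform over such pairs. With $q(a)=Q(t+a)$ and $F(s)=\int_0^sm$, formula (\ref{moments}) gives
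\begin{equation}\label{parts}
e^{\lambda_0t}\,\Theta(h)=q(\delta)F(\delta)-\int_0^\delta q'(s)F(s)\dd s .
\end{equation}

Fix $\kappa\in(0,1)$ and $D\ge1$. Let $M=\frac2\pi(1-\kappa)\ell$, and let $\Gamma$ be a $D$-adapted family of visible rates. For small $\eps$ their indices are at most $\ell^2$. By (\ref{weak}), (\ref{moments}) and Lemma \ref{l:mom}(i), $|\hat m(\gamma)|\le\eps e^{o(M)}$ on $\Gamma$. Lemma \ref{l:pot}(iii) then gives
\[
\sum_{\gamma\in\Gamma}\Big|\frac{\hat m(\gamma)}{B'_\Gamma(\gamma)}\Big|\le\eps\,e^{\pi M/2+o(M)}=\eps^{\kappa-o(1)} .
\]
So Lemma \ref{l:taub} applies when $\eps$ is below a threshold that does not depend on $t$ or $\delta$. By Lemma \ref{l:spec}(i), every closed interval of length one contains a point at distance at least $1/2$ from $\Gamma$.

\emph{Part (i).} Fix $0<\alpha<1/\sinh\delta$. By Lemma \ref{l:pot}(i), we can fix $D$ and $\eta>0$ such that $\int_0^D\frac{2s}{s^2+\alpha^2}\rho(s)\dd s>\delta+\eta$. Take an admissible $\Omega\in[\alpha M,\alpha M+1]$. Then $\tau_\Gamma(\Omega)$ converges to this integral, and Lemma \ref{l:taub} gives
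\[
F=m*J(\Omega\,\cdot)+O(\Omega^{-2})\quad\text{on }[0,\delta].
\]
Since $Q$ is continuous and $\|J\|_1=\pi/2$, we get $\Omega|F(\delta)|\le\frac\pi2L/Q(\delta)+o(1)$. Since $\int J=0$, we have $\Omega\|f*J(\Omega\,\cdot)\|_1\to0$ for every $f\in L^1(\mathbb R)$. With $f=q'\mathbf 1_{[0,\delta]}$, this shows that the integral in (\ref{parts}) is $o(1/\Omega)$. Therefore
\[
\limsup_{\eps\to0}\ \ell\,\Delta^*\le\frac{\pi^2L}{4\alpha(1-\kappa)}\,\frac{P(t+\delta)}{P(\delta)} .
\]
Now let $\kappa\to0$ and $\alpha\to1/\sinh\delta$.

\emph{Part (ii).} Take $\kappa=1/2$, and let $\Gamma$ be the set of visible rates up to $M$. By (\ref{taufull}), there is $c_1>0$ such that $\tau_\Gamma(\Omega)\ge\delta+1$ whenever $1\le\Omega\le2c_1Me^{-\delta}$. Suppose that $\eps$ is small and $c_1Me^{-\delta}\ge1$. Choose an admissible $\Omega$ between $c_1Me^{-\delta}$ and twice this number. Lemma \ref{l:taub} gives $|F|\le C/\Omega$ on $[0,\delta]$. Since $\|q'\|_1\le\|Q'\|_1$, formula (\ref{parts}) gives $|\Theta(h)|\le CP(t)e^\delta/\ell$. In the remaining cases $e^\delta/\ell\ge c$, and the trivial bound $|\Theta(h)|\le CP(t)$ is enough.
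\end{proof}

\subsection{From ages to potentials. The lower bounds}\label{s:lower}

We construct oscillations of the density of ages that leave almost no trace on the potentials. A wave packet is passed through the filter $B_\Gamma$. It comes out with nearly the same shape, but with the chosen moments equal to zero.

\begin{lemma}\label{l:packet}
Fix $\eta>0$ and a real $\chi\in C_c^\infty(-\eta,\eta)$ with $\chi(0)=1$. Let $\Gamma$ be a finite set of rates, $\Omega\ge1$ and $\delta\ge\tau_\Gamma(\Omega)+2\eta$. There is a complex function $m_\Omega$, zero for $a<\eta$, such that
\begin{itemize}
\item[(a)] $m_\Omega(a)-e^{i\Omega(a-\delta)}\chi(a-\delta)$ has norm at most $C/\Omega$ in $L^1$ and in $L^\infty$;
\item[(b)] $\hat m_\Omega(0)=0$, and $|\hat m_\Omega(x)|\le Ce^{-\eta x}|B_\Gamma(x)|$ for $x>0$;
\item[(c)] $\big|\int_0^\delta Q(t+a)m_\Omega(a)\dd a-Q(t+\delta)/(i\Omega)\big|\le C/\Omega^2$ for all $t\ge0$.
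\end{itemize}
The constant $C$ does not depend on $\Gamma$, $\Omega$, $\delta$ or $t$.
\end{lemma}

\begin{proof}
Write $\tau=\tau_\Gamma(\Omega)$ and
\[
f(a)=\frac1{i\Omega}\frac{\mathrm d}{\mathrm da}\Big[e^{i\Omega(a-\delta+\tau)}\chi(a-\delta+\tau)\Big].
\]
This function is supported in $[\eta,\infty)$, has integral zero, and satisfies $\|f\|_1\le C$. Define $m_\Omega$ by
\[
\hat m_\Omega=e^{i(\vartheta(\Omega)-\Omega\tau)}B_\Gamma\hat f .
\]
The function $B_\Gamma$ is a constant plus the Laplace transform of an integrable function on $[0,\infty)$. Hence $m_\Omega$ is integrable and zero for $a<\eta$, and (b) holds.

Write $m_\Omega(a)=e^{i\Omega(a-\delta)}\chi_\Omega(a-\delta)$, and let $\mathcal F$ be the Fourier transform. Evaluating $\hat m_\Omega$ at $i(\Omega+\xi)$ gives
\[
\mathcal F\chi_\Omega(\xi)=\Big(1+\frac\xi\Omega\Big)e^{-iR(\xi)}\mathcal F\chi(\xi),\qquad R(\xi)=\vartheta(\Omega+\xi)-\vartheta(\Omega)-\tau\xi .
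\]
We have $R(0)=R'(0)=0$, and (\ref{dtau}) gives $|R''(\xi)|\le C(1+|\xi|)/\Omega$. So $|R|+|R'|\le C(1+|\xi|)^3/\Omega$. Since $\mathcal F\chi$ is a Schwartz function, both $\mathcal F(\chi_\Omega-\chi)$ and $\xi\mathcal F(\chi_\Omega-\chi)$ are $O(1/\Omega)$ in $W^{1,2}(\mathbb R)$. The elementary inequality
\begin{equation}\label{carlson}
\|g\|_1\le C\|\mathcal Fg\|_{W^{1,2}}
\end{equation}
gives $\|\chi_\Omega-\chi\|_{W^{1,1}}\le C/\Omega$, which implies (a).

For (c), put $q(a)=Q(t+a)$ and integrate by parts:
\[
\int_0^\delta q\,m_\Omega=\frac{q(\delta)\chi_\Omega(0)}{i\Omega}-\frac1{i\Omega}\int_0^\delta\big[q(a)\chi_\Omega(a-\delta)\big]'e^{i\Omega(a-\delta)}\dd a .
\]
Since $\|q\|_\infty+\|q'\|_1\le C$, replacing $\chi_\Omega$ by $\chi$ costs $O(\Omega^{-2})$. The remaining integrand is supported in $a\ge\eta$. By (\ref{Q}) and a second integration by parts, the remaining integral is $O(1/\Omega)$.
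\end{proof}

\begin{proof}[Proof of the lower bounds in Theorem \ref{t:main}]
\emph{Part (i).} Fix $\kappa\in(0,1)$ and $\alpha>1/\sinh\delta$. Fix $\eta\in(0,1)$ so small that
\[
\arsinh(1/\alpha)+2\eta<\delta,\qquad4\eta L\le1,\qquad Q\le(1+\kappa)Q(\delta)\ \text{ on }[\delta-\eta,\delta+\eta].
\]
Fix $\chi$ as in Lemma \ref{l:packet}, with $0\le\chi\le1$. Let $M=\frac2\pi(1+2\kappa)\ell$. By Lemma \ref{l:pot}(ii), we can fix $D$ such that $MV_D\ge(1+\frac32\kappa)\ell$ on $[1,4/\eta]$. Let $\Gamma$ be a $D$-adapted family that contains all the rates up to $M$.

For small $\eps$, every rate $\gamma$ satisfies
\begin{equation}\label{small}
e^{-\eta\gamma/2}|B_\Gamma(\gamma)|\le\eps^{1+\kappa}.
\end{equation}
Indeed, the left side is zero if $\gamma\in\Gamma$, and in particular if $\gamma\le M$. If $\gamma\notin\Gamma$ and $M<\gamma\le4M/\eta$, we use Lemma \ref{l:pot}(iii). If $\gamma>4M/\eta$, the left side is at most $e^{-2M}$.

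The square wave $\operatorname{sgn}\sin y$ has sine coefficients $4/(\pi j)$ for odd $j$, and $\sum_{j\text{ odd}}4/(\pi j^2)=\pi/2$. Taking a Fej\'er mean, we fix a finite sum $\Pi(y)=\sum_{j\ge1}b_j\sin jy$ with $|\Pi|\le1$ and $\sum b_j/j\ge\pi/2-\kappa$.

Let $\Omega=\alpha M$. By Lemma \ref{l:pot}(i), $\tau_\Gamma(j\Omega)\le\tau_\Gamma(\Omega)\le\delta-2\eta$ for small $\eps$. So we may define
\[
h=Qm,\qquad m=-\frac{(1-\kappa)L}{Q(\delta)}\sum_jb_j\im m_{j\Omega}.
\]
By (a), the sum equals $\chi(a-\delta)\Pi(\Omega(a-\delta))$ up to $O(1/\Omega)$ in $L^1$ and in $L^\infty$. Hence $\|h\|_\infty\le(1-\kappa^2/2)L$ and $\|h\|_1\le1$ for small $\eps$. By (b), (\ref{small}) and Lemma \ref{l:mom}(ii), $\|Kh\|_*\le C\eps^{1+\kappa}$. By (c),
\[
\Theta(h)\ge(1-\kappa)\Big(\frac\pi2-\kappa\Big)\frac L\Omega\,\frac{P(t+\delta)}{P(\delta)}-O(\Omega^{-2}).
\]
Lemma \ref{l:pair} now gives
\[
\liminf_{\eps\to0}\ \ell\,\Delta\ge\frac{\pi(1-\kappa)(\pi/2-\kappa)L}{2\alpha(1+2\kappa)}\,\frac{P(t+\delta)}{P(\delta)} .
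\]
Letting $\kappa\to0$ and $\alpha\to1/\sinh\delta$ completes the proof of (\ref{sharp}).

\emph{Part (ii).} Fix $\eta=1/8$ and $\chi$. Let $\Gamma$ be the set of all rates up to $M=32\ell$. Let $\Omega=\max\{\Omega_0,3Me^{-\delta}\}$, where $\Omega_0$ is a large constant. For $\delta\ge1$, formula (\ref{taufull}) gives
\[
\tau_\Gamma(\Omega)\le\tfrac12\log(1+e^{2\delta}/9)+\tfrac14\le\delta-\tfrac14 .
\]
So Lemma \ref{l:packet} applies. Put $h=-c_2Q\im m_\Omega$, with a constant $c_2>0$ so small that $\|h\|_\infty\le L/2$ and $\|h\|_1\le1$. By (b) and Lemma \ref{l:mom}(ii), $\|Kh\|_*\le Ce^{-M/16}=C\eps^2$. By (c), $\Theta(h)\ge cP(t)/\Omega$ if $\Omega_0$ is large enough. Since $\Omega\le C\ell$, Lemma \ref{l:pair} gives $\Delta\ge cP(t)/\Omega$ for $\eps\le\eps_0$, where $\eps_0$ does not depend on $t$ or $\delta$. This is the required bound. It extends to $\eps_0\le\eps\le1/3$ because $\Delta$ is nondecreasing in $\eps$.
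\end{proof}

\subsection{Beyond the horizon}

The bound (\ref{uniform}) saturates near $\delta=\log\log(1/\eps)$. We now show that past this age the ambiguity is complete. It also occurs near every pair of densities, and not only near specially chosen ones.

\begin{theorem}\label{t:horizon}
There are constants $u_0$ and $C$, depending only on $\mu,\sigma,v_r$, with the following property. Let $0<\eps\le1/3$ and $u\ge u_0$. Let $n_0$ and $\tilde n_0$ be any two probability densities that vanish for $a<\log\log(1/\eps)+u$. Then there are probability densities $n_1$ and $\tilde n_1$ such that $H(Kn_1,K\tilde n_1)\le\eps$,
\[
\|n_1-n_0\|_1\le Ce^{-u/4},\qquad n_1\le n_0+Ce^{-u/4},
\]
and the same two bounds hold for $\tilde n_1$ and $\tilde n_0$.
\end{theorem}

\begin{proof}
Let $a_*=\log\ell+u$ and $\kappa=e^{-u/4}$. Let $\Gamma$ be the set of all rates up to $M=\ell e^{u/2}$, and write $B=B_\Gamma$. The function $m_0=(n_0-\tilde n_0)/Q$ satisfies $|\hat m_0(z)|\le Ce^{-a_*\re z}$ for $\re z\ge0$. Since $n_0-\tilde n_0$ has integral zero, (\ref{Q}) also gives $|\hat m_0(0)|\le Ce^{-a_*}\le C\kappa$.

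We look for a small function $m_1$ with the same moments as $m_0$ on $\Gamma\cup\{0\}$. Put
\[
\Phi(\zeta)=e^\zeta(\zeta+1)^2\hat m_0(\zeta),\qquad Y(z)=\sum_{\gamma\in\Gamma}\frac{\Phi(\gamma)}{B'(\gamma)(z-\gamma)},
\]
\[
\hat m_1(z)=\frac{e^{-z}B(z)}{(z+1)^2}\big(Y(z)-Y(0)+\hat m_0(0)\big).
\]
This is $e^{-z}$ times a real rational function that is $O(z^{-2})$ at infinity and has its poles in $\re z<0$. So $m_1$ is real, integrable and supported in $[1,\infty)$. By construction, $\hat m_1=\hat m_0$ on $\Gamma\cup\{0\}$.

Let $\Sigma$ be the positively oriented boundary of the region $\{\re\zeta>1/2,\ |\im\zeta|<\re\zeta\}$. The function $\Phi$ decays exponentially in this region. So, for imaginary $z$,
\[
Y(z)=\frac1{2\pi i}\int_\Sigma\frac{\Phi(\zeta)}{B(\zeta)(z-\zeta)}\dd\zeta .
\]
For $\zeta\in\Sigma$, the numbers $\theta_\gamma=2\gamma\re\zeta/(\gamma^2+|\zeta|^2)$ are at most $4/5$. Hence $\artanh\theta_\gamma\le\theta_\gamma+C\theta_\gamma^2$. Moreover
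\[
\sum_\gamma\theta_\gamma^2\le4(\re\zeta)^2\sum_{k\ge1}\frac1{k^2+|\zeta|^2}\le C\re\zeta,\qquad\sum_\gamma\theta_\gamma\le\tau_\Gamma(0)\re\zeta\le(\log M+C)\re\zeta,
\]
where the last step uses (\ref{dtau}) and (\ref{taufull}). Since $a_*-\log M=u/2$, the identity in (\ref{modB}) gives
\[
|\Phi(\zeta)/B(\zeta)|\le C|\zeta+1|^2e^{-(u/2-C)\re\zeta}\quad\text{on }\Sigma .
\]
On $\Sigma$ we have $\re\zeta\ge1/2$. So $|Y|+|Y'|\le C\kappa$ on the imaginary axis, if $u_0$ is large.

By (\ref{dtau}), $|\tau_\Gamma(\omega)-\tau_\Gamma(0)|\le C\log(2+|\omega|)$. Thus the function $e^{i\omega(1+\tau_\Gamma(0))}\hat m_1(i\omega)$ and its derivative are bounded by $C\kappa\log(2+|\omega|)/(1+\omega^2)$. This function is the Fourier transform of a translate of $m_1$. By (\ref{carlson}) and Fourier inversion, $\|m_1\|_1+\|m_1\|_\infty\le C\kappa$.

Let $h=Q(m_0-m_1)$. It is supported in $[1,\infty)$, and $\hat m_0-\hat m_1$ vanishes at every $\gamma_k\le M$, including $\gamma_0=0$. Lemma \ref{l:mom}(ii) gives $\|Kh\|_*^2\le Ce^{-M}$. The function $g=Qm_1-(\int Qm_1)n_\infty$ has integral zero and is $O(\kappa)$ in $L^1$ and in $L^\infty$. Define
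\[
n_1=\frac{n_0+g_-+\kappa n_\infty}Z,\qquad\tilde n_1=\frac{\tilde n_0+g_++\kappa n_\infty}Z,\qquad Z=1+\tfrac12\|g\|_1+\kappa .
\]
These are probability densities, and they are as close to $n_0$ and $\tilde n_0$ as stated. We have $Z(n_1-\tilde n_1)=h-(\int h)n_\infty$ and $Kn_1\ge\kappa p_\infty/Z$. By (\ref{center}),
\[
H(Kn_1,K\tilde n_1)^2\le\|Kh\|_*^2/\kappa\le C\exp\big(u/4-\ell e^{u/2}\big)\le\eps^2
\]
if $u_0$ is large, because $\ell\ge1$.
\end{proof}

\begin{remark}
Theorems \ref{t:main} and \ref{t:horizon} locate a cut-off of bounded width. For $0<\eps\le1/3$ and $u\ge0$,
\[
\Delta\big(0,\log\log(1/\eps)-u,\eps\big)\le Ce^{-u},\qquad\Delta\big(0,\log\log(1/\eps)+u,\eps\big)\ge1-Ce^{-u/4},
\]
where the first inequality requires $\log\log(1/\eps)-u\ge1$. For the second, put $\delta=\log\log(1/\eps)+u$ and apply Theorem \ref{t:horizon} to the uniform densities on $[\delta-2/L,\delta]$ and $[\delta,\delta+2/L]$. The resulting densities belong to $\NL$ when $u$ is large, and for bounded $u$ the inequality is trivial.
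\end{remark}

\subsection{Finitely many neurons}

Suppose that $N$ independent neurons start from the density $Kn_0$, and that their potentials are recorded without error at all times $s\ge0$. The parameters $\mu,\sigma,v_r,L$ are known. Let
\[
R_N(t,\delta)=\inf_{\widehat\Theta}\ \sup_{n_0\in\NL}\mathbb E\,|\widehat\Theta-\Theta(n_0)|,
\]
where the infimum is over all estimators based on these records.

\begin{theorem}\label{t:stat}
For fixed $t\ge0$ and $\delta>0$, we have $R_N(t,\delta)\sim A(t,\delta)/\log N$ as $N\to\infty$. Moreover, for $N$ larger than a constant and uniformly in $t\ge0$ and $\delta\ge1$, $R_N(t,\delta)$ lies between two positive constant multiples of $P(t)\min\{1,e^\delta/\log N\}$.
\end{theorem}

\begin{proof}
For the lower bound take $\eps=N^{-1/2}/\log N$, and a pair in $\NL$ with $H(Kn_0,K\tilde n_0)\le\eps$. Given the initial potentials, the law of the records does not depend on $n_0$. Since $H^2$ is subadditive over products, the two laws of the records are within $\sqrt N\eps=1/\log N$ in total variation. For any estimator, the two risks therefore add up to at least $|\Theta(n_0)-\Theta(\tilde n_0)|(1-1/\log N)$. Hence
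\[
R_N\ge\tfrac12\,\Delta(t,\delta,\eps)\,(1-1/\log N).
\]

For the upper bound take $\eps=N^{-1/2}\log^2N$. Let $\bar e_k$ be the average of $e_k$ over the $N$ rescaled initial potentials. Consider the set of $n\in\NL$ such that $|\int e_kKn-\bar e_k|<\eps s_k$ for $1\le k\le\ell^2$. Let $\widehat\Theta$ be the midpoint of the infimum and the supremum of $\Theta$ over this set, or $0$ if the set is empty. These extrema are semicontinuous functions of the $\bar e_k$, so $\widehat\Theta$ is measurable. By Chebyshev's inequality, the set misses $n_0$ with probability at most $\ell^2/(N\eps^2)\le1/\log^2N$. Any two of its elements satisfy (\ref{weak}). Hence
\[
R_N\le\tfrac12\,\Delta^*(t,\delta,\eps)+CP(t)/\log^2N .
\]

In both cases $\log(1/\eps)\sim\frac12\log N$. The result follows from Theorem \ref{t:main}, whose upper bounds were proved for $\Delta^*$.
\end{proof}

\section{Conclusions}

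For constant input and compatible data, the FP and AS systems produce the same firing rate, and the transform of \cite{DHT2} converts potentials into ages stably for all spikes that fall inside the record. This range cannot be enlarged without a severe loss. For any age beyond it, the worst-case error changes from $\eps$ to a multiple of $1/\log(1/\eps)$, with the constant given in (\ref{sharp}). At $\log\log(1/\eps)+O(1)$ membrane time constants before the start of the record, the possibility of a guaranteed reconstruction disappears. By Theorem \ref{t:stat}, estimating the proportion of initial ages below a large $\delta$ to a small fixed accuracy takes a number of neurons that is doubly exponential in $\delta$. In this quantitative sense, a density of ages carries much more information about the past than the corresponding density of potentials.

These are worst-case statements. They do not exclude better rates when the density of ages is known to belong to a small parametric family. The parameters $\mu,\sigma,v_r$ are held fixed, and we have not tracked how the constants in (\ref{uniform}), or the speed of convergence in (\ref{sharp}), depend on them. We have not determined the exact constant for the $L^1$ distance, nor the shape of the transition inside the cut-off window. Finally, our proofs use the decay rates of an autonomous equation, and the corresponding question for the time-dependent stimuli of \cite{DHT3} is not treated here.

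\begin{thebibliography}{99}

\bibitem{BS} D. Belomestny and J. Schoenmakers. Statistical Skorohod embedding problem and its generalizations. arXiv:1407.0873, 2014.

\bibitem{CCP} M. J. C\'aceres, J. A. Carrillo and B. Perthame. Analysis of nonlinear noisy integrate \& fire neuron models: blow-up and steady states. \emph{J. Math. Neurosci.}, 1:7, 2011.

\bibitem{CLY} J. Cheng, S. Lu and M. Yamamoto. Determination of source terms in diffusion and wave equations by observations after incidents: uniqueness and stability. arXiv:2107.08157, 2021.

\bibitem{DV} G. Debruyne and J. Vindas. Optimal Tauberian constant in Ingham's theorem for Laplace transforms. \emph{Israel J. Math.}, 228:557--586, 2018.

\bibitem{DL} D. L. Donoho and R. C. Liu. Geometrizing rates of convergence, II. \emph{Ann. Statist.}, 19:633--667, 1991.

\bibitem{DHT1} G. Dumont, J. Henry and C. O. Tarniceriu. Noisy threshold in neuronal models: connections with the noisy leaky integrate-and-fire model. \emph{J. Math. Biol.}, 73:1413--1436, 2016.

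\bibitem{DHT2} G. Dumont, J. Henry and C. O. Tarniceriu. Theoretical connections between mathematical neuronal models corresponding to different expressions of noise. \emph{J. Theoret. Biol.}, 406:31--41, 2016. Numbering as in arXiv:1602.03764.

\bibitem{DHT3} G. Dumont, J. Henry and C. O. Tarniceriu. A theoretical connection between the noisy leaky integrate-and-fire and escape rate models: the non-autonomous case. arXiv:1702.01391, 2017.

\bibitem{GK} W. Gerstner and W. Kistler. \emph{Spiking Neuron Models}. Cambridge University Press, 2002.

\bibitem{KR} A. B. J. Kuijlaars and E. A. Rakhmanov. Zero distributions for discrete orthogonal polynomials. \emph{J. Comput. Appl. Math.}, 99:255--274, 1998.

\bibitem{LPYZ} Z. Li, Y. Peng, K. Yu and Z. Zhang. Inverse heat source problem from terminal data on a set of low Hausdorff dimension. arXiv:2610.35014, 2026.

\bibitem{MFP} S. Myers, C. Fefferman and N. Patterson. Can one learn history from the allelic spectrum? \emph{Theoret. Popul. Biol.}, 73:342--348, 2008.

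\bibitem{Nel} E. Nelson. The free Markoff field. \emph{J. Funct. Anal.}, 12:211--227, 1973.

\bibitem{New74} D. J. Newman. A general M\"untz-Jackson theorem. \emph{Amer. J. Math.}, 96:340--345, 1974.

\bibitem{New80} D. J. Newman. Simple analytic proof of the prime number theorem. \emph{Amer. Math. Monthly}, 87:693--696, 1980.

\bibitem{PPS} K. Pakdaman, B. Perthame and D. Salort. Dynamics of a structured neuron population. \emph{Nonlinearity}, 23:55--75, 2010.

\bibitem{PG} H. E. Plesser and W. Gerstner. Noise in integrate-and-fire neurons: from stochastic input to escape rates. \emph{Neural Comput.}, 12:367--384, 2000.

\bibitem{Rak} E. A. Rakhmanov. Equilibrium measure and the distribution of zeros of the extremal polynomials of a discrete variable. \emph{Sb. Math.}, 187:1213--1228, 1996.

\bibitem{Sch} T. Schwalger. Mapping input noise to escape noise in integrate-and-fire neurons: a level-crossing approach. arXiv:2109.07416, 2021.

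\bibitem{Tal} G. Talenti. Recovering a function from a finite number of moments. \emph{Inverse Problems}, 3:501--517, 1987.

\bibitem{Vaa} J. D. Vaaler. Some extremal functions in Fourier analysis. \emph{Bull. Amer. Math. Soc.}, 12:183--216, 1985.

\bibitem{Wei} J. Weidmann. \emph{Spectral Theory of Ordinary Differential Operators}. Lecture Notes in Mathematics 1258, Springer, 1987.

\end{thebibliography}

\end{document}
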